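\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[a4paper]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\var}{\operatorname{var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dr}{d_{\mathrm{rot}}}
\newcommand{\dpe}{d_{\mathrm{perm}}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cqfd}{\hfill$\blacksquare$}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}

\title{The Exact Sparsity Threshold for the Retrieval of Random Loadings by Maximum Variance Block PCA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
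We determine how much sparsity block PCA needs to retrieve hidden loadings in a random model. The signal covariance is proportional to $LL^T$. Each of the $m$ columns of $L\in\R^{p\times m}$ has $k$ nonzero entries, at uniformly random positions, with independent centered sub-Gaussian values of bounded density. We let $m/p\to\alpha\in(0,\infty)$ and $k/p\to\theta\in(0,1)$. The threshold is $\theta^*=1-\alpha/2$ for $\alpha\le1$, and $\theta^*=1/(2\alpha)$ for $\alpha\ge1$.

If $\theta<\theta^*$, then with high probability the true loadings are, up to order and signs, the only $k$-sparse maximizer of the optimal projected variance of the signal. Moreover, the global maximizer computed from $O(p)$ Gaussian samples with known noise level reaches any prescribed accuracy. If $\theta>\theta^*$, there is a continuum of equally sparse factorizations, and no estimator based on $O(p)$ samples gets below a fixed error, even when it is given the supports.

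For $\alpha<1$ the block formulation thus needs about $m/2$ zeros per loading, whereas singling out one loading as a sparse vector of the principal subspace takes about $m$. The results concern global maximizers, and no efficient algorithm is claimed.
\end{abstract}

\section*{Introduction}

Chavent and Chavent \cite{CC17,CC24} measure the variance explained by correlated components $Y=[y_1\dots y_m]$ by the \emph{optimal projected variance}
\begin{equation}\label{var}
\var Y=\max_{X^TX=I_m}\ \sum_{j=1}^m\langle y_j,x_j\rangle^2 ,
\end{equation}
and base block sparse PCA on its maximization. With a cardinality constraint in place of their penalty, and groups of one variable each, their Maximum Variance formulation for a data matrix $A$ becomes
\begin{equation}\label{MV}
\text{(MV}_k)\qquad \max\big\{\var(AZ)\ :\ \|z_j\|=1,\ \|z_j\|_0\le k,\ j=1\dots m\big\}.
\end{equation}
In their simulations, a weighted block method retrieves hidden sparse loadings slightly better than deflation. This raises two questions. Which sparse structures can a block formulation retrieve? And does treating the loadings together give information that no single loading carries?

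The equality case of their bound on projected variances shows what is at stake. Without sparsity, the maximizers of $\var(AZ)$ are the normalized orthogonal rotations of the scaled principal loadings. The zeros therefore have to determine an orthogonal matrix. Three lines of work address this kind of problem.

In factor analysis the positions of the zeros are usually known. Classical conditions ask for $m-1$ zeros in each column \cite{Rei}, or for a triangular pattern \cite{AR}. Counting zeros is not enough in general \cite{Jen}, and sparse factor models can fail to have their expected dimension \cite{DGPS}. Recent sufficient criteria for a known pattern are given in \cite{SKPD}.

In dictionary learning the positions are unknown. Spielman, Wang and Wright \cite{SWW} prove uniqueness for random patterns when $p\ge Cm\log m$ and the density is below a small constant. They characterize the loadings one at a time, as the sparsest vectors of their span. This approach cannot work when $m\ge p$, since the span is then the whole space.

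In statistical physics, replica computations predict that dictionary learning becomes possible as soon as the equations outnumber the unknowns \cite{KMZ,SK}. The factorization of $LL^T$ with $m$ proportional to $p$ is studied in \cite{BCKO} by simulations and mean-field arguments. For the linear problem of compressed sensing, the counting threshold and its stability under noise are theorems \cite{WV}. We know of no earlier proof for the factorization of $LL^T$.

We prove that for random patterns the counting threshold is exact, for every ratio $m/p$. The supports need not be known, the retrieval is stable under noise, and it is achieved by the global maximizer of (MV$_k$). The main step is a random matrix result. The zero pattern is asymptotically free from the linearization of $L\mapsto LL^T$, although the pattern is itself a function of $L$.

Section~\ref{s1} relates (MV$_k$) to sparse factorizations. Section~\ref{s2} states the threshold and compares it with the threshold for one loading. Section~\ref{s3} presents the results on the linearized problem. The longer proofs are in the Appendix.

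\section{Maximum variance and sparse factorizations}\label{s1}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the trace norm. The space of vectors or matrices supported in a set $S$ is $\R^S$. For $T,L\in\R^{p\times m}$, let
\[
\dr(T,L)=\min_Q\|T-LQ\|_F,\qquad \dpe(T,L)=\min_P\|T-LP\|_F ,
\]
where $Q$ runs over orthogonal matrices and $P$ over signed permutation matrices. Then $\dr(T,L)=0$ if and only if $TT^T=LL^T$, and
\begin{equation}\label{lip}
\|TT^T-LL^T\|_F\le(\|T\|+\|L\|)\,\dr(T,L).
\end{equation}
The Bures distance between positive semidefinite matrices is defined by
\[
b(H,H')^2=\tr H+\tr H'-2\tr(H^{1/2}H'H^{1/2})^{1/2}.
\]
It is a metric \cite{BJL}, and $b(TT^T,LL^T)=\dr(T,L)$. The Powers--St{\o}rmer inequality gives $b(H,H')^2\le\|H-H'\|_*$.

We append zero rows to $A$ if needed, so that it has at least $m$ rows. Then \eqref{MV} also makes sense for $m>p$.

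\begin{Lemma}\label{lemMV}
Let $Z$ solve (MV$_k$), let $X$ attain the maximum in \eqref{var} for $Y=AZ$, and define the \emph{scaled loadings} $t_j=\langle Az_j,x_j\rangle z_j$. Then $T=[t_1\dots t_m]$ minimizes $b(A^TA,TT^T)$ among matrices with $k$-sparse columns.
\end{Lemma}

\noindent\textbf{Proof:} For $T=Z\diag(d)$ and $X^TX=I_m$,
\[
\|A-XT^T\|_F^2=\|A\|_F^2-2\sum_jd_j\langle Az_j,x_j\rangle+\sum_jd_j^2 .
\]
Minimizing in $d$ and then in $X$ gives $\|A\|_F^2-\var(AZ)$. Minimizing in $X$ alone gives $\|A\|_F^2+\|T\|_F^2-2\|AT\|_*=b(A^TA,TT^T)^2$. \cqfd

\section{The retrieval threshold}\label{s2}

\subsection{The model}

Let $p\to\infty$ with $m/p\to\alpha\in(0,\infty)$ and $k/p\to\theta\in(0,1)$. The supports $I_1,\dots,I_m$ of the columns $\ell_1,\dots,\ell_m$ of $L$ are independent uniform $k$-subsets of $\{1\dots p\}$. The nonzero entries are independent draws from a fixed centered sub-Gaussian law with variance one and a bounded density. \emph{This model is in force in all statements of this section.}

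The pattern of $L$ is $M=\{(i,j):i\in I_j\}$, and the support of row $i$ is $J_i=\{j:i\in I_j\}$. Since $\|L\|_F\sim\sqrt{\alpha\theta}\,p$, distances are measured on the scale $p$. We write w.h.p.\ for ``with probability tending to one''.

Given $L$, the $n$ rows of the data matrix $A$ are independent with law
\begin{equation}\label{data}
\mathcal N(0,\Sigma),\qquad \Sigma=I_p+LL^T/p .
\end{equation}
The \emph{block estimator} $\hat T$ is the matrix of scaled loadings of any solution of (MV$_k$) for the denoised data $\hat A$. Here $\hat A^T\hat A=p\,(A^TA/n-I_p)_+$, where $(\cdot)_+$ is the positive part of a symmetric matrix.

The matrices $LL^T$ with $L\in\R^{p\times m}$ form a set of dimension $N_*=pm-m(m-1)/2$ if $m\le p$, and $N_*=p(p+1)/2$ if $m\ge p$. Comparing $N_*$ with the number $km$ of unknown values leads to
\begin{equation}\label{thr}
\theta^*=\theta^*(\alpha)=\lim\frac{N_*}{pm}=
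\begin{cases}1-\alpha/2&\text{if }\alpha\le1,\\ 1/(2\alpha)&\text{if }\alpha\ge1.\end{cases}
\end{equation}
This function is continuous, and $2\alpha\theta^*(\alpha)\le1$.

\subsection{Below the threshold}

\begin{Theorem}[Exact retrieval]\label{thExact}
Let $\theta<\theta^*$. Then w.h.p.\ every $T\in\R^{p\times m}$ with at most $km$ nonzero entries and $TT^T=LL^T$ equals $L$ up to the order and signs of its columns.
\end{Theorem}

By Lemma~\ref{lemMV}, when $A^TA=LL^T$ the normalized columns of $L$ are then the only solution of (MV$_k$), up to order and signs.

\begin{Theorem}[Stable retrieval]\label{thStable}
Let $\theta<\theta^*$. For every $\delta>0$ there is $\eps>0$, independent of $p$, such that w.h.p.
\[
\dr(T,L)\le\eps p\quad\Longrightarrow\quad\dpe(T,L)\le\delta p
\]
for all $T\in\R^{p\times m}$ with at most $(\theta+\eps)p$ nonzero entries in each column.
\end{Theorem}

The proofs are in Sections~\ref{pExact} and~\ref{pStable}.

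\begin{Corollary}\label{cor}
Let $\theta<\theta^*$. For every $\delta>0$ there is $\beta$ such that, if $n\ge\beta p$, the block estimator satisfies $\dpe(\hat T,L)\le\delta p$ w.h.p.
\end{Corollary}

\noindent\textbf{Proof:} W.h.p.\ $\|\Sigma\|\le C$ by Lemma~\ref{reg} below, so $\|A^TA/n-\Sigma\|\le C\sqrt{p/n}$ for $n\ge p$ \cite{Ver}. Taking the positive part does not increase Frobenius distances. Hence $\|\hat A^T\hat A-LL^T\|_*\le Cp^2\sqrt{p/n}$. Since $L$ is admissible in Lemma~\ref{lemMV},
\[
\dr(\hat T,L)\le2\,b(\hat A^T\hat A,LL^T)\le Cp\,(p/n)^{1/4}.
\]
Apply Theorem~\ref{thStable}. \cqfd

\subsection{Above the threshold}

\begin{Theorem}\label{thConv}
Let $\theta>\theta^*$.
\begin{enumerate}
\item Almost surely, $\{T\in\R^M:TT^T=LL^T\}$ contains a manifold through $L$ of dimension at least $km-N_*\sim(\theta-\theta^*)pm$.
\item There is $\delta_0>0$ with the following property. For every fixed $\beta$ and $n\le\beta p$, every estimator $\tilde T$ computed from $A$ and $M$ satisfies $\dpe(\tilde T,L)>\delta_0p$ w.h.p.
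\end{enumerate}
\end{Theorem}

The proof is in Section~\ref{pConv}. Note that $\delta_0$ does not depend on $\beta$.

Theorems~\ref{thExact} and~\ref{thConv} also apply to orthogonal dictionary learning. There one observes the $p$ rows of $LQ$, with $Q$ orthogonal and unknown, and looks for the sparsest codes. The critical number of signals is $p\sim2\theta m$ for $\theta\le1/2$, and $p\sim m/(2-2\theta)$ for $\theta\ge1/2$.

\subsection{Block versus one loading at a time}

After scaling, every nonzero vector in the span of $L$ is a column of some rotation $LQ$. So the sparsity of one loading, with no constraint on the others, can identify it only if this span contains no other sparse directions.

\begin{Proposition}\label{one}
If $\theta<1-\alpha$, then w.h.p.\ the only $k$-sparse vectors in the span of $L$ are the multiples of its columns. If $\theta>1-\alpha$, there is $c>0$ such that w.h.p.\ every set of $k$ variables supports a subspace of this span of dimension at least $cp$.
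\end{Proposition}

This is a random version of the classical condition of \cite{Rei}. It is proved in Section~\ref{pOne}. The two thresholds compare as follows.
\begin{center}
\begin{tabular}{lccc}
\hline
Critical density&$\alpha<1$&$\alpha=1$&$\alpha>1$\\ \hline
one loading at a time&$1-\alpha$&$0$&$0$\\
block&$1-\alpha/2$&$1/2$&$1/(2\alpha)$\\ \hline
\end{tabular}
\end{center}

\section{The linearized problem}\label{s3}

\subsection{Two preliminary lemmas}

Constants $c,C>0$ may depend on $\alpha$, $\theta$ and the law of the entries, and may change from line to line. For a set $R$ of rows, $L_R$ is the corresponding submatrix.

We also use the \emph{Bernoulli model}, in which each position belongs to $M$ independently with probability $\theta$. The two models can be coupled. Give each position a value and an independent uniform label in $[0,1]$. In each column, keep either the $k$ smallest labels or the labels below $\theta$. Then w.h.p.\ the two patterns differ in $o(p^2)$ positions, and the two matrices differ by $o(p)$ in Frobenius norm.

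\begin{Lemma}\label{reg}
Fix $\gamma>0$ and a deterministic set $R$ of rows with $|R|/p\to\rho>0$. In both models the following hold w.h.p., uniformly in the indices.
\begin{enumerate}
\item[(a)] $|J_i|\sim\theta m$, $|I_j\cap R|\sim\theta|R|$, and $|I_j\cap I_l\cap R|\sim\theta^2|R|$ for $j\ne l$. The pattern meets every rectangle with at least $\gamma p$ rows and $\gamma p$ columns.
\item[(b)] $\|L\|\le C_0\sqrt p$, and each column of $L_R$ has squared norm $\sim\theta|R|$.
\item[(c)] $\|L_R\diag(v)L_R^T\|_F\ge\frac12\theta|R|\,\|v\|$ for all $v\in\R^m$.
\item[(d)] Every set of at most $(\rho-\gamma)p$ columns of $L_R$ is linearly independent.
\end{enumerate}
\end{Lemma}

\begin{Lemma}\label{ball}
Let $x\in\R^N$ have independent coordinates with densities bounded by $K$. Let $F:\R^N\to\R^{N'}$ be polynomial of degree at most two, with $N,N'\le Kp^2$. Let $s_1(x)\ge s_2(x)\ge\dots$ be the singular values of its differential. Then for all $y$, $r$ and $\Lambda>0$,
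\[
\Prob\big(\|F(x)-y\|\le p\ \text{ and }\ s_1(x)\cdots s_r(x)\ge\Lambda\big)\le e^{Cp^2}/\Lambda ,
\]
where $C$ depends only on $K$.
\end{Lemma}

Both lemmas are proved in Section~\ref{pPrel}.

\subsection{Singular values and injectivity}

The normalized differential of $L\mapsto LL^T$ is
\[
\D_L\Delta=(\Delta L^T+L\Delta^T)/\sqrt{2p}.
\]
On symmetric matrices, $\D_L\D_L^T$ is the map $H\mapsto(HLL^T+LL^TH)/p$. Its eigenvalues are
\begin{equation}\label{eig}
(\lambda_a+\lambda_b)/p,\qquad 1\le a\le b\le p,
\end{equation}
where the $\lambda_a$ are the eigenvalues of $LL^T$. So $\D_L$ has rank at most $N_*$. The next result shows that restricting $\D_L$ to the pattern loses almost nothing.

\begin{Proposition}\label{jac}
Let $\theta\ne\theta^*$ and $\theta_0=\min(\theta,\theta^*)$. Let $\sigma_1\ge\sigma_2\ge\dots$ be the singular values of $\D_L$ restricted to $\R^M$. There are $c,C$ such that for every fixed $\gamma\in(0,\theta_0)$, in both models, w.h.p.
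\begin{equation}\label{prod}
\sigma_r\ge c\gamma\quad\text{and}\quad\sigma_1\cdots\sigma_r\ge e^{-Cp^2},\qquad\text{where } r=\lceil(\theta_0-\gamma)pm\rceil .
\end{equation}
The same holds for $L_R$ as in Lemma~\ref{reg}, with $|R|$ and $\alpha/\rho$ in place of $p$ and $\alpha$.
\end{Proposition}

Below the threshold, the kernel thus has dimension $o(p^2)$. A small proportion of additional rows removes it completely.

\begin{Proposition}\label{inj}
Let $\theta<\theta^*$, in the model of Section~\ref{s2}. Then w.h.p.\ $\D_L$ is injective on $\R^M$, and this remains true after any one row is deleted from $L$ and $M$.
\end{Proposition}

The proofs are in Sections~\ref{pJac} and~\ref{pInj}.

\section{Conclusion}

For random sparse loadings, maximizing the optimal projected variance succeeds up to the density $\theta^*$ given by counting parameters, and no method succeeds beyond it. When $m<p$, treating the loadings as a block halves the number of zeros required. When $m\ge p$, it retrieves loadings that their individual sparsity cannot identify at any positive density.

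Several questions remain open. We do not treat the critical case $\theta=\theta^*$, nor groups of several variables. Corollary~\ref{cor} does not give the optimal dependence of the error on $n/p$. Theorem~\ref{thConv} does not exclude a partial correlation with the true loadings. Finally, we do not know how much of the region $\theta<\theta^*$ can be reached in polynomial time, in particular by the penalized iteration of \cite{CC17}.

\section{Appendix}

\subsection{Proof of Lemmas \ref{reg} and \ref{ball}}\label{pPrel}

The counts in (a) follow from Hoeffding's inequality, which also holds for sampling without replacement. A given rectangle is missed with probability at most $e^{-c\gamma^2p^2}$, and there are at most $2^{p+m}$ rectangles. Given $M$, the entries of $L$ are independent, centered and uniformly sub-Gaussian. So (b) follows from the standard operator norm bound and Bernstein's inequality \cite{Ver}.

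For (c), the off-diagonal part of $L_R\diag(v)L_R^T$ has squared norm $v^TNv$, where
\[
N_{jl}=\sum_{i\ne i'\in R}L_{ij}L_{i'j}L_{il}L_{i'l}.
\]
By (b) and $\max|L_{ij}|\le C\sqrt{\log p}$, we have $N_{jj}\sim\theta^2|R|^2$. For $j\ne l$, write $N_{jl}=(\sum_i\xi_i)^2-\sum_i\xi_i^2$ with $\xi_i=L_{ij}L_{il}$. Given $M$ the $\xi_i$ are independent and centered, so $\E N_{jl}^4\le Cp^4$. For four distinct columns, $|\E N_{12}N_{23}N_{34}N_{41}|\le Cp^2$, because a term has nonzero mean only if all four factors use the same pair $\{i,i'\}$. The off-diagonal part $N'$ of $N$ therefore satisfies $\E\tr N'^4\le Cp^7$. Hence $\|N'\|=o(p^2)$ w.h.p., which proves (c).

Almost surely, the rank of every submatrix of $L$ is the size of a largest matching in its pattern. Apply (a) with some $\gamma'<\min(\gamma,\theta\rho)$. The supports of $s$ columns then cover at least $s$ rows of $R$ if $s\le\gamma'p$, and at least $|R|-\gamma'p$ rows otherwise. Hall's theorem gives (d). \cqfd

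\medskip
We turn to Lemma~\ref{ball}. The differential has at most $2^{N+N'}$ minors of order $r$. By the Cauchy--Binet formula, the sum of their squares is at least $(s_1\cdots s_r)^2$. On the event considered, one of them therefore has modulus at least $2^{-(N+N')}\Lambda$.

Fix the rows and columns of this minor, and condition on the other $N-r$ coordinates of $x$. We obtain a map $\R^r\to\R^r$ of degree at most two. By B\'ezout's theorem, each point has at most $2^r$ preimages with nonzero Jacobian. A ball of radius $p$ has volume at most $e^{\pi p^2}$ in any dimension, since $\int e^{-\pi\|u\|^2}du=1$. By the change of variables formula, this minor contributes a probability at most $K^r2^re^{\pi p^2}2^{N+N'}/\Lambda$. Summing over the minors ends the proof. \cqfd

\subsection{Proof of Proposition \ref{jac}}\label{pJac}

We start with the Bernoulli model. Let $P_M$ be the orthogonal projector of $\R^{p\times m}$ onto $\R^M$, and let $\Gamma_L=\D_L^T\D_L$. Its entries are
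\begin{equation}\label{gam}
p\,(\Gamma_L)_{(i,j),(i',j')}=\delta_{ii'}\sum_aL_{aj}L_{aj'}+L_{ij'}L_{i'j}.
\end{equation}
Let $G$ be a $p\times m$ matrix with independent $\mathcal N(0,\theta)$ entries, independent of $M$.

\medskip\noindent\textbf{Step 1: decoupling the values from the pattern.} We claim that for every $q\ge1$,
\begin{equation}\label{mom}
\E\tr(P_M\Gamma_L)^q-\E\tr(P_M\Gamma_G)^q=O(p).
\end{equation}
View an index $(i,j)$ as two tokens on the complete bipartite graph of rows and columns. In the first term of \eqref{gam}, one token moves along $j\to a\to j'$. In the second, the tokens move along $i\to j'$ and $j\to i'$. A term in the expansion of the trace is $p^{-q}$ times the product of $2q$ entries, one for each traversal of an edge, times the indicators that the $q$ successive indices belong to $M$.

The mean of such a term vanishes unless each edge used is traversed at least twice. The graph traced by the tokens then has at most $q$ edges and two components, hence at most $q+2$ vertices. Graphs with at most $q+1$ vertices contribute $O(p)$ in total.

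With $q+2$ vertices, the tokens move in two disjoint trees and each edge is traversed exactly twice. Each successive index joins the two trees, so it is not an edge of either. The indicators are then independent of the entries in the product. The mean is therefore the same for $L$ and for $G$, which proves \eqref{mom}.

\medskip\noindent\textbf{Step 2: the spectral projectors of $\Gamma_G$ are flat.} Fix $t>0$. Let $\Pi$ be the spectral projector of $\Gamma_G$ on $[t^2,\infty)$, and let $\tau_p=\tr\Pi/(pm)$. By the Marchenko--Pastur theorem, the nonzero singular values of $G/\sqrt p$ have a limit law with bounded density. So by \eqref{eig}, $\tau_p$ converges in probability to some $\tau\in[\theta^*-Ct,\theta^*]$. We take $t=c_1\gamma$ with $c_1$ small enough, independently of $\gamma$, that
\begin{equation}\label{tau}
\min(\theta,\tau)\ge\theta_0-\gamma/2,\qquad|\theta-\tau|\ge|\theta-\theta^*|/2 .
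\end{equation}

Write $G=U\Lambda V^T$, where $U$ and $V$ are Haar orthogonal matrices, independent of each other and of $\Lambda$. Then $\Gamma_G(U\Delta V^T)=U(\Gamma_\Lambda\Delta)V^T$. Given $\Lambda$, the mean of $\Pi$ is thus $\tau_pI$, and each entry of $\Pi$ is an $O(1)$-Lipschitz function of at most two rows of $U$ and two rows of $V$. Such a function deviates from its mean by $u$ with probability at most $Ce^{-cpu^2}$ \cite{Mec}. Hence $B=\Pi-\tau_pI$ satisfies $\|B\|\le1$, and $\mu=\max_{e,f}|B_{ef}|\to0$ in probability.

\medskip\noindent\textbf{Step 3: freeness.} For Fourier matrices, freeness from a random coordinate projector goes back to \cite{TCSV}. We need it under the sole condition $\mu\to0$.

Condition on $G$. Put $\Xi=P_M-\theta I$ and $W_q=B(\Xi B)^{q-1}$, and let $|\cdot|_2$ be the $L^2$ norm over $M$. We show by induction that
\begin{equation}\label{ind}
|(W_q)_{ef}|_2\le C_q\,\mu\quad\text{for all positions }e,f.
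\end{equation}
This is clear for $q=1$. For a position $h$, let the superscripts $+$ and $-$ mean that $h$ is forced into or out of $M$, and let $\partial_hW=W^+-W^-$. Telescoping gives
\[
\partial_h(W_q)_{ef}=\sum_{l=1}^{q-1}(W_l^+)_{eh}(W_{q-l}^-)_{hf}.
\]
Each factor is a polynomial of degree at most $q$ in independent Bernoulli variables. By hypercontractivity \cite{OD}, its $L^4$ norm is at most $C_q$ times its $L^2$ norm. Forcing one variable multiplies an $L^2$ norm by at most a constant. The induction hypothesis therefore gives
\[
|\partial_h(W_{q'})_{ef}|_2\le C_q\,\mu\,w_h\quad\text{for }q'\le q,\qquad\text{where }w_h=\sum_{l<q}|(W_l)_{hf}|_2 .
\]
Since $\|W_l\|\le1$, we have $\sum_hw_h^2\le q^2$. By the Efron--Stein inequality, the variance of $(W_q)_{ef}$ is at most $C_q\mu^2$. Its mean is
\[
\sum_hB_{eh}\,\E\big[\Xi_{hh}(W_{q-1})_{hf}\big]=\theta(1-\theta)\sum_hB_{eh}\,\E\,\partial_h(W_{q-1})_{hf},
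\]
whose modulus is at most $C_q\mu\sum_h|B_{eh}|w_h\le C_q\mu$. This proves \eqref{ind}.

It follows that $\tr(B\Xi)^q/(pm)\to0$ in probability for all $q\ge1$. The same holds for $\tr\Xi/(pm)$, and $\tr B=0$. Alternating words of odd length reduce to these cases by cyclicity, since $B^2$ is affine in $B$ and $\Xi^2$ is affine in $\Xi$. So $P_M$ and $\Pi$ are asymptotically free.

For free projectors $P,\Pi$ with traces $\theta\ne\tau$, the law of $P\Pi P$ gives mass $\min(\theta,\tau)$ to $[\lambda_-,1]$, where
\[
\lambda_-=\Big(\sqrt{\theta(1-\tau)}-\sqrt{\tau(1-\theta)}\Big)^2\ge(\theta-\tau)^2
\]
(see \cite[Section 3.6]{VDN}). Now $P_M\Gamma_GP_M\succeq t^2P_M\Pi P_M$. By \eqref{tau}, w.h.p.\ at least $(\theta_0-\gamma/2-o(1))pm$ eigenvalues of $P_M\Gamma_GP_M$ exceed $c\gamma^2$.

\medskip\noindent\textbf{Step 4: back to $L$.} Every limit point of the mean spectral law of $P_M\Gamma_GP_M$ has compact support. By \eqref{mom} and the method of moments, the mean spectral law of $P_M\Gamma_LP_M$ has the same limit along the same subsequence. So the mean number of $\sigma_i$ above $c\gamma$ is at least $(\theta_0-\gamma/2-o(1))pm$.

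Resampling one column of $L$ changes $\D_LP_M$ by an operator of rank at most $p$, so it changes this number by at most $p$. By the bounded differences inequality, the fluctuations are $O(p^{3/2})$. Thus w.h.p.\ at least $(\theta_0-2\gamma/3)pm$ of the $\sigma_i$ exceed $c\gamma$.

Under the coupling of the two models, $\D_LP_M$ changes by $o(p)$ in Frobenius norm. Indeed $\|\D_{L-L'}\|_F^2\le2\|L-L'\|_F^2$, and $\|\D_L\|\le C$. By Mirsky's inequality, only $o(p^2)$ singular values move by more than $c\gamma/2$. The first bound in \eqref{prod} therefore holds in both models.

For the second bound, apply the first with the finitely many values $2^l\gamma<\theta_0$, $l\ge0$. This gives
\[
-\sum_{i\le r}\log\sigma_i\le Cpm\sum_l2^l\gamma\,\log\frac{C}{2^l\gamma}\le Cp^2 ,
\]
with $C$ independent of $\gamma$. Finally, $L_R$ is a Bernoulli matrix or is coupled to one, so the proof applies to it as well. \cqfd

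\subsection{Proof of Proposition \ref{inj}}\label{pInj}

Choose $\eta>0$ with $\theta<\theta^*(\alpha/(1-2\eta))$. Then $2\theta\alpha<1-2\eta$, so there is $\theta'\in(\theta,1)$ with $2\theta'\alpha<1-2\eta$. Partition the rows into $R_0,R_1,R_2$ with $|R_0|=|R_2|=\lfloor\eta p\rfloor$. We prove that w.h.p.\ injectivity holds for every set of rows containing $R_1\cup R_2$. This is enough, because a bounded number of sets $R_0$ cover all rows.

Write $L_1=L_{R_1}=[a_1\dots a_m]$, and $E(S)=L_1\R^S$ for a set $S$ of columns. We condition on $L_1$ and assume the conclusions of Lemma~\ref{reg} for it. In particular, any set of at most $2\theta'm$ of its columns is independent. Let $\U_0$ be the space of matrices $\Delta$ supported in the pattern of $L_1$ with $\Delta L_1^T+L_1\Delta^T=0$. By Proposition~\ref{jac}, $\dim\U_0=o(p^2)$ w.h.p.

Let $y_i\in\R^{J_i}$ be row $i$ of $L$. An element of the kernel for a larger set of rows consists of a block $\Delta\in\U_0$ and further rows $\delta_i\in\R^{J_i}$, which satisfy $\Delta y_i+L_1\delta_i=0$. If $\Delta=0$, then all $\delta_i=0$. So it suffices to show that the conditions
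\begin{equation}\label{cut}
\Delta y_i\in E(J_i),\qquad i\in R_2,
\end{equation}
reduce $\U_0$ to zero.

For a subspace $\U\subset\U_0$, let $f(S)$ be the largest codimension in $\U$ of $\{\Delta\in\U:\Delta y\in E(S)\}$, over $y\in\R^S$. Almost every $y\in\R^S$ attains it. Put $t=\max_Sf(S)$.

\medskip\noindent\textbf{Step 1: $\dim\U\le Ct^2$.} We may assume $2t+1\le\theta m$, since $\dim\U\le pm$. Start from $S=\emptyset$ and add columns one by one as long as $f$ increases. At the end, $|S|\le f(S)\le t$ and $f(S\cup\{j\})\le f(S)$ for all $j$. Take $y$ attaining $f(S)$ and set $V=\U y+E(S)$. Then $\dim V\le2t$, so at most $2t$ columns $a_j$ lie in $V$. The subspace
\[
\U'=\{\Delta\in\U:\ \Delta y\in E(S),\ \ \Delta e_j\in\R a_j\text{ whenever }a_j\in V\}
\]
has codimension at most $t+2t^2$.

We claim that $\Delta e_j\in V+\R a_j$ for all $\Delta\in\U'$ and all $j$. The argument is the one used for locally linearly dependent operators \cite{BS}. Suppose the claim fails, so that $a_j\notin V$. Choose $\Delta_1,\dots,\Delta_{f(S)}\in\U$ such that the $\Delta_ly$ form a basis of $V$ modulo $E(S)$. At $s=0$, the vectors $\Delta_l(y+se_j)$ and $\Delta e_j$ are independent modulo $E(S\cup\{j\})$. They remain so for small $s\ne0$. Since $\Delta(y+se_j)=s\Delta e_j$ modulo $E(S)$, we get $f(S\cup\{j\})>f(S)$, a contradiction.

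Each $\Delta\in\U'$ can thus be written $L_1\diag(v)+N$, where the columns of $N$ lie in $V$ and $v_j=0$ when $a_j\in V$. The vector $v$ depends linearly on $\Delta$. Let $H=L_1\diag(v)L_1^T$, and let $P_V$ be the projector onto $V$. Compressing $\Delta L_1^T+L_1\Delta^T=0$ to $V^\perp$ gives $(I-P_V)H(I-P_V)=0$. Hence, by Lemma~\ref{reg}(c),
\[
2\|P_VH\|_F\ge\|H\|_F\ge cp\|v\| .
\]
The linear map $v\mapsto P_VH$ has squared Frobenius norm $\sum_j\|P_Va_j\|^2\|a_j\|^2\le Ctp^2$. So the vectors $v$ that occur form a space of dimension at most $Ct$.

If $v=0$, then $\Delta L_1^T$ is skew-symmetric with columns in $V$. Such matrices form a space of dimension at most $2t^2$. Moreover $\Delta L_1^T$ determines $\Delta$, because each row of $\Delta$ has at most $\theta'm$ nonzero entries. Altogether, $\dim\U\le Ct+4t^2\le Ct^2$.

\medskip\noindent\textbf{Step 2: a random row achieves a fixed fraction of $t$.} Let $J$ contain each $j$ independently with probability $\theta_j\in[\theta/2,(\theta+\theta')/2]$. Fix an integer $q$ with $1/q<\min(\theta/2,1-\theta')$. We show that for large $p$,
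\begin{equation}\label{drop}
\Prob\big(f(J)\ge t/q^2\big)\ge1/(2q^2).
\end{equation}
Let now $S$ and $y\in\R^S$ attain $t$. Let $\xi_1,\dots,\xi_m$ be independent and uniform in $\R/\mathbb Z$. For $a,b\in\{1\dots q\}$, define
\[
S_a=\{j\in S:\xi_j+a/q\in[0,\theta_j)\},\qquad J_{ab}=S_a\cup\{j\notin S:\xi_j+b/q\in[0,\theta_j)\}.
\]
Each $J_{ab}$ has the law of $J$. The sets $S_a$ cover $S$, and $\bigcap_bJ_{ab}=S_a$. With probability $1-o(1)$ all $J_{ab}$ have at most $\theta'm$ elements. Then $L_1$ is injective on their pairwise unions, so $\bigcap_bE(J_{ab})=E(S_a)$.

Write $y=\sum_ay^{(a)}$ with $y^{(a)}\in\R^{S_a}$. If $\Delta y^{(a)}\in E(J_{ab})$ for all $a,b$, then $\Delta y\in E(S)$. Hence $t\le\sum_{a,b}f(J_{ab})$, which gives \eqref{drop}.

\medskip\noindent\textbf{Step 3: iteration.} Reveal the rows of $R_2$ one by one, and let $\U$ be the part of $\U_0$ that satisfies the conditions \eqref{cut} revealed so far. Given the past, the next set $J_i$ contains each $j$ independently. The probability $\theta_j$ is the proportion of unrevealed rows that belong to $I_j$. The rows of $R_0$ are never revealed, so by Hoeffding's inequality w.h.p.\ all $\theta_j$ stay within $o(1)$ of $\theta$.

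As long as this holds and $\U\ne0$, Steps 1 and 2 show that the next row lowers $\dim\U$ by $c\sqrt{\dim\U}$ with conditional probability at least $c$. It then lowers $\sqrt{\dim\U}$ by at least $c/2$. This quantity starts at $o(p)$ and never increases. It therefore reaches zero within $\lfloor\eta p\rfloor$ steps w.h.p. \cqfd

\subsection{Proof of Theorem \ref{thExact}}\label{pExact}

We adapt the stress argument of generic global rigidity \cite{Con,GTT}. Rigidity after deletion of any one vertex plays a similar role in \cite{Tan}.

Assume the conclusions of Lemma~\ref{reg} and Proposition~\ref{inj}. Almost surely, the nonzero entries of $L$ are algebraically independent over $\mathbb Q$. For a pattern $M'$, let $\mathcal V_{M'}$ be the Zariski closure of $\{TT^T:T\in\R^{M'}\}$. It is irreducible, defined over $\mathbb Q$, and of dimension at most $|M'|$. By Proposition~\ref{inj}, $\dim\mathcal V_M=km$. A rational polynomial that vanishes at $LL^T$ vanishes on $\mathcal V_M$. In particular $LL^T$ is a smooth point of $\mathcal V_M$, with tangent space $\D_L\R^M$.

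Let $TT^T=LL^T$, where $T$ has pattern $M'$ with $|M'|\le km$, and column supports $I_j'$. Since $LL^T\in\mathcal V_{M'}$, we have $\mathcal V_M\subset\mathcal V_{M'}$. Comparing dimensions, the two varieties coincide and $|M'|=km$. Hence $\D_T\R^{M'}\subset\D_L\R^M$. Taking orthogonal complements, for symmetric $\Omega$,
\begin{equation}\label{stress}
\Omega L\text{ vanishes on }M\quad\Longrightarrow\quad\Omega T\text{ vanishes on }M'.
\end{equation}

Fix a row $i$ and a vector $s\in\R^p$ orthogonal to $L\R^{J_i}$. Let $L'$ be $L$ without row $i$. Consider the map that sends a symmetric $\Omega'$ to the restriction of $\Omega'L'$ to the pattern of $L'$. Up to a factor, it is the adjoint of an injective map, by Proposition~\ref{inj}. So it is onto, and there is $\Omega'$ with
\[
(\Omega'L')_{i'j}=-s_{i'}L_{ij}\qquad\text{for all }(i',j)\in M,\ i'\ne i.
\]
Complete $\Omega'$ to $\Omega$ by inserting $s$ as row and column $i$. Then $\Omega L$ vanishes on $M$. By \eqref{stress}, $\langle s,t_j\rangle=0$ whenever $i\in I_j'$. As $s$ was arbitrary,
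\[
t_j\in L\R^{J_i}\qquad\text{for all }i\in I_j'.
\]

Since $2\theta\alpha<1$, the matrix $L$ is injective on each $\R^{J_i\cup J_{i'}}$. So a nonzero $t_j$ is a combination of those $\ell_l$ whose support contains $I_j'$. In particular $|I_j'|\le k$. As $|M'|=km$, every $I_j'$ has exactly $k$ elements. The supports $I_l$ are distinct, so $t_j=d_j\ell_{\pi(j)}$ for some index $\pi(j)$ and scalar $d_j$.

Finally, $TT^T=LL^T$ and Lemma~\ref{reg}(c) give $\sum_{j:\pi(j)=l}d_j^2=1$ for every $l$. Thus $\pi$ is onto, hence a permutation, and $d_j=\pm1$. \cqfd

\subsection{Proof of Theorem \ref{thStable}}\label{pStable}

By the coupling, it is enough to treat the Bernoulli model. Choose $\eta>0$ with $\theta<\theta^*(\alpha/(1-\eta))$ and $2\sqrt{\alpha\eta}<\delta/2$. Split the rows into $R_1$ and $R_2$, of sizes $p_1$ and $p_2=\lfloor\eta p\rfloor$. The subscripts 1 and 2 denote the corresponding blocks, and $L_1=[a_1\dots a_m]$. From now on constants may depend on $\eta$, but not on $\eps$. We take $\eps$ small and put $\omega=1/\log(1/\eps)$.

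Call $T$ \emph{balanced} if each column has at most $(\theta+2\eps)p_a$ nonzero entries in $R_a$, for $a=1,2$. By Hoeffding's inequality, any given $T$ as in the theorem is balanced for all but a proportion $o(1)$ of the splits, uniformly in $T$. The rows of $L$ are exchangeable. So it suffices to prove the theorem for one fixed split and all balanced $T$.

\medskip\noindent\textbf{Step 1: the first block leaves a short list.} For each pattern on $R_1$ with at most $(\theta+2\eps)p_1m$ positions, take an $\eps p$-net of the matrices with this pattern and Frobenius norm at most $Cp$. The union $\mathcal N$ of these nets has at most $e^{Cp^2}\eps^{-(\theta+2\eps)p_1m}$ elements. Let
\[
\mathcal L=\{T_1\in\mathcal N:\dr(T_1,L_1)\le2\eps p\}.
\]
Let $\mathcal G$ be the event that $\|L_1\|\le C_0\sqrt p$ and that $L_1$ satisfies \eqref{prod} with $\gamma=\eps$.

Fix $T_1$ and the pattern of $L_1$. By \eqref{lip}, on the event $\mathcal G\cap\{T_1\in\mathcal L\}$ the matrix $L_1L_1^T$ stays in a fixed ball of radius $C\eps p^{3/2}$. Apply Lemma~\ref{ball} to $F=L_1L_1^T/(C\eps\sqrt p)$. This event has probability at most $e^{Cp^2}\eps^{(\theta-\eps)p_1m}$. Hence
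\[
\E\big[\,|\mathcal L|\,\mathbf 1_{\mathcal G}\big]\le e^{Cp^2}\eps^{-3\eps p_1m}\le e^{Cp^2}.
\]
By Markov's inequality, w.h.p.\ $|\mathcal L|\le e^{Cp^2}$, with $C$ independent of $\eps$.

\medskip\noindent\textbf{Step 2: the second block tests the list.} Condition on $L_1$ and $M$. For $T_1\in\mathcal L$, let $W$ be the span of the left singular vectors of $T_1$ with singular value above $2C_0\sqrt p$. Mirsky's inequality gives $\dim W\le C\eps^2p$. For any family $(J_i')_{i\in R_2}$ of sets of columns, define
\[
E_i=L_1\R^{J_i},\qquad E_i'=T_1\R^{J_i'}+W,
\]
with orthogonal projectors $\Pi_i$ and $\Pi_i'$. Let $y=(y_i)_{i\in R_2}$, with $y_i\in\R^{J_i}$, be the rows of $L_2$. Consider the linear map
\[
\mathcal By=\big((I-\Pi_i')L_1y_i/\sqrt p\big)_{i\in R_2}.
\]
If $\mathcal B$ has $r$ singular values above $\sqrt\eps$, Lemma~\ref{ball} gives $\Prob(\|\mathcal By\|\le6C_0\eps p)\le e^{Cp^2}\eps^{r/2}$. There are at most $e^{Cp^2}$ choices of $T_1$ and $(J_i')$. So w.h.p.\ every choice with $\|\mathcal By\|\le6C_0\eps p$ has $r\le C\omega p^2$. Since $\|\mathcal B\|\le C_0$, every such choice satisfies
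\begin{equation}\label{HS}
\|\mathcal B\|_F^2\le C_0^2r+\eps pm\le C\omega p^2 .
\end{equation}

Now let $T$ be balanced, with $\|T-LQ\|_F\le\eps p$ for an orthogonal $Q$. Let $T_1\in\mathcal N$ be within $\eps p$ of its first block, so that $T_1\in\mathcal L$. Let $J_i'$ be the row supports of $T_2$, and $I_j'\subset R_2$ its column supports. We have
\[
T_1T_2^T-L_1L_2^T=T_1(T_2-L_2Q)^T+(T_1-L_1Q)(L_2Q)^T .
\]
After projection onto $W^\perp$, the right side has Frobenius norm at most $6C_0\eps p^{3/2}$. Column $i$ of $T_1T_2^T$ lies in $E_i'$. Hence $\|\mathcal By\|\le6C_0\eps p$, and \eqref{HS} holds.

\medskip\noindent\textbf{Step 3: the subspaces $E_i$ and $E_i'$ nearly coincide.} We use the following result of \cite{RV}. An $N\times s$ matrix with independent entries of a fixed nondegenerate centered sub-Gaussian law, with $s\le(1-c)N$, has least singular value at least $c'\sqrt N$ with probability at least $1-2e^{-c'N}$. The sets $J_i$, $i\in R_2$, are independent of $L_1$, and $2\theta\alpha<1-\eta$. So w.h.p.
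\begin{equation}\label{rv}
\|L_1v\|\ge c\sqrt p\,\|v\|\qquad\text{for all }i,i'\in R_2\text{ and }v\in\R^{J_i\cup J_{i'}}.
\end{equation}
Then $\dim E_i=|J_i|$, and \eqref{HS} gives $\sum_i\tr(I-\Pi_i')\Pi_i\le C\omega p^2$. Moreover
\[
\tr(I-\Pi_i)\Pi_i'=\tr(I-\Pi_i')\Pi_i+\dim E_i'-\dim E_i .
\]
Summing over $i$, we obtain
\[
0\le\sum_i\tr(I-\Pi_i)\Pi_i'\le C\omega p^2+\sum_j\big(|I_j'|-\theta p_2\big).
\]
Each term of the last sum is at most $2\eps p_2$. This has two consequences. First, $\sum_i\tr(I-\Pi_i)\Pi_i'\le C\omega p^2$. Second, all but $C\omega p$ indices $j$ satisfy $|I_j'|\ge\frac12(\theta+\theta^2)p_2$. We call these indices \emph{good}.

Let $U=L_1Q=[u_1\dots u_m]$. For $j\in J_i'$, column $j$ of $T_1$ lies in $E_i'$. Therefore
\[
\sum_{j\in J_i'}\dist(u_j,E_i)^2\le2\|(I-\Pi_i)\Pi_i'U\|_F^2+2\|U-T_1\|_F^2 .
\]
Summing over $i$ and using $\|U\|\le C_0\sqrt p$ gives
\begin{equation}\label{near}
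\sum_j\sum_{i\in I_j'}\dist(u_j,E_i)^2\le C\omega p^3 .
\end{equation}

\medskip\noindent\textbf{Step 4: most $u_j$ are nearly parallel to a column of $L_1$.} For a good $j$, let $\rho_j^2$ be the mean of $\dist(u_j,E_i)^2$ over $i\in I_j'$. By \eqref{near}, $\sum_j\rho_j^2\le C\omega p^2$.

Fix a good $j$ and write $\Pi_iu_j=L_1v^{(i)}$ with $v^{(i)}\in\R^{J_i}$. Choose $i_0\in I_j'$ with $\dist(u_j,E_{i_0})\le\rho_j$, and put $v=v^{(i_0)}$. By \eqref{rv},
\[
\sum_lv_l^2\,|I_j'\setminus I_l|\le\sum_{i\in I_j'}\|v-v^{(i)}\|^2\le C\rho_j^2 .
\]
For $l\ne l'$, Lemma~\ref{reg}(a) gives
\[
|I_j'\setminus I_l|+|I_j'\setminus I_{l'}|\ge|I_j'|-|I_l\cap I_{l'}\cap R_2|\ge cp .
\]
So $|I_j'\setminus I_l|\ge cp/2$ for every $l$ except possibly one, which we call $\pi(j)$. Hence $\sum_{l\ne\pi(j)}v_l^2\le C\rho_j^2/p$, and $\dist(u_j,\R a_{\pi(j)})\le C\rho_j$. For the other indices $j$, we choose $\pi(j)$ arbitrarily and use $\|u_j\|^2\le Cp$.

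Let $d_ja_{\pi(j)}$ be the projection of $u_j$ on $\R a_{\pi(j)}$, and let $K$ be the matrix with columns $d_je_{\pi(j)}$. We have shown that
\begin{equation}\label{UK}
\|U-L_1K\|_F^2\le C\omega p^2 .
\end{equation}

\medskip\noindent\textbf{Step 5: $K$ is nearly a signed permutation.} We have $KK^T=\diag(w)$, where
\[
w_l=\sum_{j:\pi(j)=l}d_j^2\le\|U^Ta_l\|^2/\|a_l\|^4\le C .
\]
Since $UU^T=L_1L_1^T$, \eqref{lip} and \eqref{UK} give $\|L_1(\diag(w)-I)L_1^T\|_F^2\le C\omega p^3$. By Lemma~\ref{reg}(c), $\sum_l(w_l-1)^2\le C\omega p$.

Thus $\pi$ misses at most $C\omega p$ values, and at most twice as many indices $j$ share their image with another index. For the remaining $j$, we have $(|d_j|-1)^2\le(w_{\pi(j)}-1)^2$. Complete the corresponding columns $\operatorname{sign}(d_j)e_{\pi(j)}$ to a signed permutation matrix $P$. Then $\|U-L_1P\|_F^2\le C\omega p^2$. Finally $\|L_2\|_F\le\sqrt{\alpha\eta}\,p$ w.h.p., so
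\[
\dpe(T,L)\le\eps p+\|U-L_1P\|_F+2\|L_2\|_F\le\big(\eps+C\sqrt\omega+\delta/2\big)p .
\]
This is at most $\delta p$ when $\eps$ is small enough. \cqfd

\subsection{Proof of Theorem \ref{thConv}}\label{pConv}

Given $M$, the differential of $T\mapsto TT^T$ on $\R^M$ almost surely has its maximal rank at $L$. This rank is at most $N_*$. Part 1 follows from the constant rank theorem.

For part 2, we may assume $\beta$ so large that $\eps=\beta^{-1/2}<\theta^*$. Let $\delta\in(0,1)$. The constants below depend on neither $\eps$ nor $\delta$. Let $\mathcal G$ be the event that $\|L\|\le C_0\sqrt p$ and that \eqref{prod} holds with $r=\lceil(\theta^*-\eps)pm\rceil$. It has probability $1-o(1)$. We condition on $M$.

Every $p\times m$ matrix has a rotation that is lower trapezoidal, and such matrices have $N_*$ free entries. So $\mathcal G$ can be partitioned into $\nu\le(C/\eps)^{N_*}$ cells of $\dr$-diameter at most $\eps p$. By \eqref{lip}, $LL^T$ varies by at most $C\eps p^{3/2}$ within a cell.

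Apply Lemma~\ref{ball}, with all $km$ singular values, to
\[
F(L)=\Big(\frac{LL^T}{2C\eps\sqrt p}\ ,\ \frac L{2\delta}\Big).
\]
On $\mathcal G$ their product is at least $e^{-Cp^2}\eps^{-r}\delta^{-(km-r)}$. There are $2^mm!=e^{o(p^2)}$ signed permutations. So for every cell $\mathcal C$ and every fixed matrix $T$,
\[
\Prob\big(L\in\mathcal C,\ \dpe(T,L)\le\delta p\big)\le\kappa,\qquad\text{where }\kappa=e^{Cp^2}\eps^r\delta^{km-r}.
\]
For large $p$ we have $N_*-r\le2\eps pm$, and therefore
\begin{equation}\label{nk}
\nu\kappa\le e^{Cp^2}\delta^{(\theta-\theta^*)pm}.
\end{equation}

In each cell choose a point, with covariance $\Sigma_0$ in \eqref{data}. For $L$ in the same cell, let $1+x_1,\dots,1+x_p$ be the eigenvalues of $\Sigma_0^{-1}\Sigma$. They lie in $[1/C,C]$, and $\sum_ax_a^2\le C\eps^2p$. Let $\phi$ be the likelihood ratio of the data under $\Sigma$ with respect to $\Sigma_0$. For a small constant $\lambda>0$,
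\[
\E_{\Sigma_0}\phi^{1+\lambda}=\prod_a\big[(1+x_a)^\lambda(1-\lambda x_a)\big]^{-n/2}\le e^{Cn\eps^2p}\le e^{Cp^2}.
\]
If the data were drawn from $\Sigma_0$, then $\tilde T$ would be independent of $L$. H\"older's inequality thus gives
\[
\Prob\big(L\in\mathcal C,\ \dpe(\tilde T,L)\le\delta p\big)\le\big(e^{Cp^2}\,\Prob(L\in\mathcal C)\big)^{1/(1+\lambda)}\kappa^{\lambda/(1+\lambda)} .
\]
By concavity, the sum over the cells is at most $e^{Cp^2}(\nu\kappa)^{\lambda/(1+\lambda)}$. By \eqref{nk}, this is at most $e^{-p^2}$ for a small $\delta=\delta_0$ that does not depend on $\beta$. \cqfd

\subsection{Proof of Proposition \ref{one}}\label{pOne}

Let $u=Lv$, where $v$ has a support $S$ of size $s\ge2$. Let $R$ be the set of rows in $\bigcup_{j\in S}I_j$ where $u$ vanishes. We claim that the rows of the submatrix $L_{R,S}$ are independent. Otherwise take a minimal dependent set of $r$ rows. Ranks are almost surely given by matchings, so by Hall's theorem these rows occupy exactly $r-1\ge1$ columns of $S$. They have rank $r-1$, which forces $v$ to vanish on these columns, a contradiction.

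Since $L_{R,S}$ has a nonzero kernel, $|R|\le s-1$. Hence
\[
\|u\|_0\ge\Big|\bigcup_{j\in S}I_j\Big|-s+1 .
\]
By Lemma~\ref{reg}(a), this is at least $(2\theta-\theta^2-\gamma-o(1))p$ if $s\le\gamma p$, and at least $(1-\gamma-\alpha-o(1))p$ otherwise. If $\theta<1-\alpha$ and $\gamma$ is small, both bounds exceed $k$.

Conversely, for any set $I$ of $k$ variables, the span of $L$ meets $\R^I$ in dimension at least $\operatorname{rank}L+k-p$. By Lemma~\ref{reg}(d), this is $(\min(\alpha,1)+\theta-1-o(1))p$, which is at least $cp$ when $\theta>1-\alpha$. \cqfd

\end{document}
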